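# A MÜNTZ CRITERION FOR PHASELESS SAMPLING OF COMPACTLY SUPPORTED FUNCTIONS WITH THE AIRY AMPLITUDE WINDOW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Grohs, Liehr and Shafkulovska showed that, for a band-limited window, a compactly supported function is determined by spectrogram samples that are dense enough in both position and frequency. We study how far these requirements can be lowered for the windows of a circular aperture in the plane. For the Airy amplitude, the Fourier transform of the indicator function of a disk, we obtain an exact answer. Given any lattice $\Lambda\subseteq\mathbb R^2$, the samples on $\Lambda\times\Gamma$ distinguish all compactly supported square-integrable functions, up to a global phase, if and only if $\sum_{\gamma\in\Gamma}(1+|\gamma|)^{-1}=\infty$. A single frequency already determines the modulus of the function. For the Airy amplitude and for its square, the Airy disk, we also prove that every lattice in $\mathbb R^4$ gives uniqueness among compactly supported functions.

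**Keywords.** phase retrieval, Airy window, Müntz condition, discrete translates, lattice

**AMS subject classifications.** 30D15, 42C30, 94A12, 94A20

## 1. INTRODUCTION

This article addresses two questions about the short-time Fourier transform (STFT) whose window comes from a circular aperture:

- How coarse may the lattice of window positions be?
- How few frequencies have to be recorded at each position?

We first describe the known sufficient conditions and then state our answers.

### 1.1. Phaseless sampling and discrete translates

The STFT of $f\in L^2(\mathbb R^2)$ with window $g\in L^2(\mathbb R^2)$ is
$$V_gf(x,\omega)=\int_{\mathbb R^2}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt .$$
We write $f\sim h$ if $f=\tau h$ for a constant $\tau$ of modulus one. A set $\mathcal L\subseteq\mathbb R^4$ *does phase retrieval* on a space $X$ if $f,h\in X$ and $|V_gf|=|V_gh|$ on $\mathcal L$ imply $f\sim h$. We consider the spaces $L^2(K)$, with $K$ compact, and their union $L^2_c$. Some restriction is necessary, because no separable lattice does phase retrieval on all of $L^2$, whatever the window [6]. Lattices always have full rank.

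Grohs, Liehr and Shafkulovska [8] relate this problem to the systems of translates $\mathfrak T(\varphi,\Lambda)=\{\varphi(\cdot-\lambda):\lambda\in\Lambda\}$. Put $g_y=g(\cdot-y)\overline g$. They prove that $\Lambda\times\Gamma$ does phase retrieval on $L^2(K)$ if the systems $\mathfrak T(g_y,\Lambda)$, $y\in K-K$, are complete in $C(K)$ and $\Gamma$ is a uniqueness set for the Paley–Wiener space $PW^1_{K-K}$.

For Gaussian windows, few positions are needed. In dimension one, completeness is governed by a Müntz condition on $\Lambda$ [17], which was applied to phase retrieval in [7] and extended to polynomial multiples of Gaussians in [13]. Even two positions suffice if the frequencies are sampled at twice the Nyquist rate [16]. In these lattice results, the density of $\Gamma$ grows with the size of $K$.

Uniformly discrete sets that do phase retrieval on all of $L^2$ were recently constructed for windows associated with polyanalytic Fock spaces [4]. The question of which windows allow recovery from lattices is raised in [2, Section 8.3].

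### 1.2. Airy windows

Let $D_a\subseteq\mathbb R^2$ be the closed centered disk of radius $a>0$. The *Airy amplitude* and the *Airy disk* are
$$U_a(t)=\mathcal F(1_{D_a})(t)=\frac{aJ_1(2\pi a|t|)}{|t|},\qquad A_a=U_a^2 .$$
The first is the field diffracted by a circular aperture, and the second is its intensity. In ptychography, $\Lambda$ is the set of scan positions and $\Gamma$ the set of detector pixels. Coarse detector sampling has been studied experimentally in [5].

The Airy disk is the main band-limited example of [8]. By [8, Theorem 1.8], a lattice $\mathcal L$ does phase retrieval on $L^2(K)$ with window $A_a$ if $D_{4a}\times(K-K)$ lies in a fundamental domain of the reciprocal lattice $\mathcal L^*$. This requires density at least $16\pi a^2|K-K|$. For $U_a$, the same theorem requires density at least $4\pi a^2|K-K|$.

### 1.3. Main results

#### 1.3.1. The sharp condition on the frequencies

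**Definition 1.1.** A set $\Gamma\subseteq\mathbb R^2$ is a *Müntz set* if $\sum_{\gamma\in\Gamma}(1+|\gamma|)^{-1}=\infty$.

**Theorem 1.2.** *Let the window be $U_a$. Let $\Lambda\subseteq\mathbb R^2$ be a lattice, let $\Gamma\subseteq\mathbb R^2$, and let $K\subseteq\mathbb R^2$ be compact with nonempty interior. The following are equivalent:*

i) *$\Gamma$ is a Müntz set;*

ii) *$\Lambda\times\Gamma$ does phase retrieval on $L^2_c$;*

iii) *$\mathbb R^2\times\Gamma$ does phase retrieval on $L^2(K)$.*

The answer thus depends on neither the lattice, the aperture nor the size of the support. For example, $\Gamma=\{(p,0):p\text{ prime}\}$ works, although a subset of a line is never a uniqueness set for $PW^1_{K-K}$. The resulting sampling set is separated and lies in a hyperplane of $\mathbb R^4$. On the other hand, $\Gamma=\{(n\log^2n,0):n\ge2\}$ fails for arbitrarily small supports, even if all positions are used.

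#### 1.3.2. A single frequency

The proof of Theorem 1.2 starts from a description of what one frequency leaves undetermined. A rational function $p/q$ of two variables is *unimodular* if $|p|=|q|$ on $\mathbb R^2$.

**Theorem 1.3.** *Let $\Lambda\subseteq\mathbb R^2$ be a lattice, $\gamma\in\mathbb R^2$ and $f,h\in L^2_c$. If $|V_{U_a}f|=|V_{U_a}h|$ on $\Lambda\times\{\gamma\}$, then there is a unimodular rational function $R$ such that*
$$h(t)=R(t)f(t)\ \text{ a.e.}\qquad\text{or}\qquad h(t)=R(t)e^{4\pi i\gamma\cdot t}\overline{f(t)}\ \text{ a.e.}$$
*In particular, $|f|=|h|$ almost everywhere.*

Nonconstant factors $R$ do occur; see Section 5.2.

#### 1.3.3. Arbitrary lattices

The last result removes the density hypothesis of [8, Theorem 1.8] for both Airy windows.

**Theorem 1.4.** *Let $g=U_a$ or $g=A_a$.*

i) *For every lattice $\Lambda\subseteq\mathbb R^2$, every compact $K\subseteq\mathbb R^2$ and every $y\in\mathbb R^2$, the systems $\mathfrak T(g,\Lambda)$ and $\mathfrak T(g_y,\Lambda)$ are complete in $C(K)$.*

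ii) *Every lattice $\mathcal L\subseteq\mathbb R^4$ does phase retrieval on $L^2_c$.*

Statement ii) is false for the Gaussian and for a square aperture (Remark 6.2). Theorems 1.2 and 1.3 are proved for $U_a$ only, and we do not determine the smallest frequency sets for $A_a$. None of our results asserts stability.

### 1.4. Outline

Section 2 collects notation and quoted facts. Section 3 treats completeness, and Section 4 a single frequency. Section 5 proves the Müntz criterion. Section 6 deals with lattices in $\mathbb R^4$.

## 2. PRELIMINARIES AND BASIC DEFINITIONS

### 2.1. Notation

We use $\hat f(\xi)=\int f(t)e^{-2\pi i\xi\cdot t}dt$. Dilations preserve lattices and Müntz sets, so we take $a=1$ and write $D,U,A$. Then
$$V_Uf(x,\gamma)=\big(U*(e^{-2\pi i\gamma\cdot}f)\big)(x)=\int_D\hat f(\gamma+\xi)e^{2\pi ix\cdot\xi}\,d\xi. \tag{1}$$
For nonzero $f\in L^2_c$, this is a nonzero real-analytic function of $x$.

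On $\mathbb C^2$ we use the bilinear product $v\cdot w=v_1w_1+v_2w_2$, and we put $v^\perp=(-v_2,v_1)$. The map
$$\theta(\zeta)=\Big(\frac{\zeta+\zeta^{-1}}2,\frac{\zeta-\zeta^{-1}}{2i}\Big)$$
is a biholomorphism of $\mathbb C\setminus\{0\}$ onto $\{v:v\cdot v=1\}$, and it sends $|\zeta|=1$ onto the real unit circle. Let $C_\gamma=\{\gamma+\theta(\zeta):\zeta\ne0\}$. An entire function that vanishes on the real circle $|\xi-\gamma|=1$ vanishes on $C_\gamma$.

We denote by $\mathcal B$ the algebra of Fourier transforms of compactly supported distributions on $\mathbb R^2$. It contains the polynomials and is closed under differentiation. Finally, $F^*(z)=\overline{F(\bar z)}$.

### 2.2. Functions of one variable

We use two classical facts.

**(F1)** [12, Chapter III]. Let $\Phi\not\equiv0$ be holomorphic and of exponential type in $\operatorname{Im}z>0$, continuous up to $\mathbb R$, and bounded on $\mathbb R$. Then $\int_{\mathbb R}|\log|\Phi(x)||(1+x^2)^{-1}dx<\infty$, and the zeros of $\Phi$ satisfy $\sum\operatorname{Im}z_n/(1+|z_n|^2)<\infty$. In particular, $\Phi$ cannot decay exponentially along a half of $\mathbb R$.

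**(F2)** Watson's lemma [14, Chapter 4, §3]. Let $\psi$ be holomorphic in a sector $\alpha_1<\arg w<\alpha_2$ with $\alpha_1<0<\alpha_2$, and of exponential type in closed subsectors. Suppose that near $0$ it equals $w^\mu$, $\mu>-1$, times a holomorphic function that does not vanish at $0$. Then $\int_0^\infty\psi(w)e^{-zw}dw$ continues analytically to large $z$ in every closed subsector of $-\alpha_2-\frac\pi2<\arg z<-\alpha_1+\frac\pi2$. There it is asymptotic to $cz^{-\mu-1}$ with $c\neq0$.

### 2.3. Analytic wave front sets

We need the following properties of the analytic wave front set $WF_A$ [10, Sections 8.4 and 8.5]. Its projection is the set where a distribution fails to be real-analytic. It is not enlarged by multiplication with an entire function. The set $WF_A(1_D)$ lies in the conormal bundle of the unit circle. For compactly supported $\phi,\psi$, the rules for tensor products and integration along fibres give
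$$WF_A(\phi*\psi)\subseteq\{(\xi+\xi',v):(\xi,v)\in WF_A(\phi),\ (\xi',v)\in WF_A(\psi)\}. \tag{2}$$

## 3. COMPLETENESS ALONG ARBITRARY LATTICES

Sampling on a coarse lattice superimposes translates of the spectrum. For Airy windows these translates cannot cancel, because their singularities lie on circles with different centers.

**Definition 3.1.** Let $\mathcal R$ be the space of bounded, compactly supported functions $\phi$ on $\mathbb R^2$ with
$$WF_A(\phi)\subseteq\{(kv/|v|,\,v):k\in\mathbb Z,\ v\in\mathbb R^2\setminus\{0\}\}.$$

By Section 2.3, $\mathcal R$ contains $1_D$ and is closed under convolution and under multiplication by entire functions. Its elements are real-analytic wherever $|\xi|$ is not an integer.

**Lemma 3.2.** *Let $\phi_j\in\mathcal R$ be supported in a common disk, and let $\eta_j\in\mathbb R^2$ be distinct points without a finite accumulation point. If $\sum_j\phi_j(\cdot+\eta_j)=0$, then every $\phi_j$ is zero.*

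**Proof.** Suppose that $\phi_1\ne0$, and translate so that $\eta_1=0$. Let $r>0$ be minimal with $\operatorname{supp}\phi_1\subseteq D_r$. Only finitely many other terms are nonzero near the circle $|\xi|=r$. Their singularities lie on circles with other centers, and these meet $|\xi|=r$ in finitely many points.

Hence $\phi_1$ is real-analytic near some point of $|\xi|=r$. It vanishes outside $D_r$, so it vanishes near that point. For small $\varepsilon>0$, it is real-analytic on the connected annulus $r-\varepsilon<|\xi|<r$, and so vanishes there too. This contradicts the minimality of $r$. $\square$

**Corollary 3.3.** *If $\phi\in\mathcal R$ and $\mathcal F^{-1}\phi$ vanishes on a lattice $\Lambda$, then $\phi=0$. In particular, if $f,h\in L^2_c$ and $|V_Uf|=|V_Uh|$ on $\Lambda\times\{\gamma\}$, then equality holds on $\mathbb R^2\times\{\gamma\}$.*

**Proof.** Up to a constant factor, the values of $\mathcal F^{-1}\phi$ on $\Lambda$ are the Fourier coefficients of $\sum_{\eta\in\Lambda^*}\phi(\cdot+\eta)$. So Lemma 3.2 applies. By (1), the Fourier transform of $|V_Uf(\cdot,\gamma)|^2$ is a convolution of two entire multiples of $1_D$, and thus lies in $\mathcal R$. The same holds for $h$. $\square$

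**Proof of Theorem 1.4 i).** Let $\varphi$ be $g$ or $g_y$. Then $\hat\varphi$ is a nonzero element of $\mathcal R$. Suppose that a complex measure $\mu$ on $K$ annihilates $\mathfrak T(\varphi,\Lambda)$, that is,
$$\int\hat\varphi(\xi)\hat\mu(-\xi)e^{-2\pi i\lambda\cdot\xi}\,d\xi=0\qquad(\lambda\in\Lambda).$$
Corollary 3.3 gives $\hat\varphi\,\hat\mu(-\cdot)=0$. The entire function $\hat\mu$ therefore vanishes on a set of positive measure in $\mathbb R^2$, so $\mu=0$. The Hahn–Banach theorem gives completeness. $\square$

## 4. A SINGLE FREQUENCY

The behavior of a spectrum at the rim of an aperture restricts which zeros of its Fourier transform can be flipped. This idea is classical in optics; see Hoenders [9] and, for two variables, Stefanescu [15]. We prove the form that we need.

### 4.1. Restriction to lines

**Lemma 4.1.** *Let $E_1,E_2\ne0$ be entire functions of exponential type on $\mathbb C$, and put*
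$$F(z)=\int_{-1}^1\sqrt{1-s^2}\,E_1(s)e^{izs}ds,\qquad H(z)=\int_{-1}^1\sqrt{1-s^2}\,E_2(s)e^{izs}ds .$$
*If $|F|=|H|$ on $\mathbb R$, then $H/F$ or $H/F^*$ is rational.*

**Proof.** For large $z>0$, move the path of integration to the half-lines $\pm1+i[0,\infty)$. This gives $F=e^{iz}F_++e^{-iz}F_-$, where
$$F_\pm(z)=\mp i\int_0^\infty\sqrt{w(w\mp2i)}\,E_1(\pm1+iw)e^{-zw}dw .$$
For $F_+$, apply (F2) with $(\alpha_1,\alpha_2)=(-\frac{3\pi}2,\frac\pi2)$. It shows that $F_+$ is asymptotic to a nonzero multiple of a negative power of $z$ in closed subsectors of $-\pi<\arg z<2\pi$. The same holds for $F_-$ in $-2\pi<\arg z<\pi$. Define $H_\pm$ in the same way.

The identity $FF^*=HH^*$ becomes $e^{2iz}\alpha+\beta+e^{-2iz}\alpha^*=0$, where
$$\alpha=F_+F_-^*-H_+H_-^*,\qquad\beta=F_+F_+^*+F_-F_-^*-H_+H_+^*-H_-H_-^* .$$
These functions are bounded and holomorphic in a half-plane $\operatorname{Re}z\ge M$. Hence $\alpha^*(M+iy)=O(e^{-2y})$ as $y\to+\infty$. By (F1), $\alpha=0$, and then $\beta=0$. Consequently,
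$$(F_+H_--F_-H_+)(F_-^*H_--F_+^*H_+)=\alpha H_-^2-\beta H_+H_-+\alpha^*H_+^2=0 .$$

If the first factor is zero, then $H/F=H_+/F_+$. By analytic continuation, this holds for all large $z$ with $-\frac\pi2\le\arg z\le\frac{3\pi}2$. The meromorphic function $H/F$ thus has polynomial growth near infinity and is rational. If the second factor is zero, then $H/F^*=H_+/F_-^*$, and the same argument applies. $\square$

The next lemma is a standard use of Kronecker's rationality criterion.

**Lemma 4.2.** *Let $Q$ be real-analytic near $0\in\mathbb R^2$. If $Q$ is rational on uncountably many lines through $0$, then $Q$ is rational.*

**Proof.** Write $Q=\sum_kQ_k$ with $Q_k$ homogeneous of degree $k$. There is an $N$ such that, on infinitely many of the lines, numerator and denominator have degree at most $N$. On these lines, the matrix $(Q_{k+l})_{k\ge1,\,0\le l\le N}$ has rank at most $N$. Its maximal minors are polynomials, so they vanish identically.

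Hence there are polynomials $b_0,\dots,b_N$, not all zero, with $\sum_lb_lQ_{k+l}=0$ for all $k\ge1$. Passing to homogeneous components, we may assume that $b_l$ is homogeneous of degree $m-l$ for a fixed $m$. Then $b=\sum_lb_l$ is nonzero, and $bQ$ has no component of degree greater than $m$. $\square$

### 4.2. Implications for sampled STFT phase retrieval

**Proposition 4.3.** *Let $f,h\in L^2_c$, $f\neq0$, and $|U*f|=|U*h|$ on $\mathbb R^2$. After possibly replacing $f$ by $\bar f$, there is a unimodular rational function $p/q$ with*
$$q\,(U*h)=p\,(U*f)\qquad\text{and}\qquad qh=pf .$$

**Proof.** Put $F=U*f$ and $H=U*h$, and choose $x_0$ with $F(x_0)\ne0$. For a unit vector $e$ and $\Phi(\xi)=\hat f(\xi)e^{2\pi ix_0\cdot\xi}$, we have
$$F\Big(x_0+\frac{z}{2\pi}e\Big)=\int_{-1}^1\sqrt{1-s^2}\,E(s)e^{izs}ds,\qquad E(s)=\int_{-1}^1\Phi\big(se+\tau\sqrt{1-s^2}\,e^\perp\big)\,d\tau .$$
The last integral is even in the square root, so $E$ is entire and of exponential type. It is nonzero because $F(x_0)\ne0$. The same applies to $H$.

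By Lemma 4.1, $H/F$ or $H/\overline F$ is rational on each line through $x_0$. By Lemma 4.2, one of them is rational on $\mathbb R^2$. Since $\overline F=U*\bar f$, we may assume that $qH=pF$ for nonzero polynomials $p,q$. Clearly $|p|=|q|$.

With $\mathcal D=\frac i{2\pi}\nabla$, the Fourier transform of this identity is $q(\mathcal D)(1_D\hat h)=p(\mathcal D)(1_D\hat f)$. In the interior of $D$ it says that $\widehat{qh}=\widehat{pf}$. Both sides are entire, so $qh=pf$. $\square$

**Proof of Theorem 1.3.** By Corollary 3.3, the moduli agree on $\mathbb R^2\times\{\gamma\}$. If $f=0$, then $h=0$ by (1). Otherwise, apply Proposition 4.3 to $e^{-2\pi i\gamma\cdot t}f$ and $e^{-2\pi i\gamma\cdot t}h$. $\square$

## 5. THE MÜNTZ CRITERION

If a Müntz set is divided into finitely many parts, one of the parts is a Müntz set. We use this repeatedly.

### 5.1. Functions of exponential type vanishing on circles

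**Lemma 5.1.** *If $\Phi\in\mathcal B$ vanishes on $C_\gamma$ for all $\gamma$ in a Müntz set $\Gamma$, then $\Phi=0$.*

**Proof.** Suppose that $\Phi\neq0$. We may assume that $\Gamma$ is countable and, after a real translation, that $\Phi(0)\ne0$. Two distinct circles $C_\gamma$ share at most two points, and none of the circles contains $0$. So for all but countably many real unit vectors $e$, the line $\mathbb Ce$ contains no such shared point.

For these $e$, the function $z\mapsto\Phi(ze)$ has the pairwise distinct zeros
$$z_\gamma=\gamma\cdot e+\sqrt{1-(\gamma\cdot e^\perp)^2},\qquad\operatorname{Im}z_\gamma\ge0 .$$
They satisfy $|z_\gamma|\le1+|\gamma|$ and $1+\operatorname{Im}z_\gamma\ge\max(1,|\gamma\cdot e^\perp|)$. Apply (F1) to $\Phi(ze)/(z+2i)^N$, with $N$ large, in the half-plane $\operatorname{Im}z>-1$. This gives
$$\sum_{\gamma\in\Gamma}\frac{\max(1,|\gamma\cdot e^\perp|)}{(1+|\gamma|)^2}<\infty .$$
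Adding these bounds for two orthogonal choices of $e$ shows that $\Gamma$ is not a Müntz set. $\square$

The converse uses an infinite product in the manner of Ingham [11].

**Lemma 5.2.** *If $\Gamma$ is not a Müntz set and $B$ is an open disk, then there is a nonzero $v\in L^2$, supported in $B$, such that $\hat v$ vanishes on $C_\gamma$ for every $\gamma\in\Gamma$.*

**Proof.** Take an even probability density $\chi\in C_c^\infty(\mathbb R^2)$. We have $|\hat\chi(\xi)|\le1-c|\xi|^2$ near $0$ for some $c>0$. Moreover, $|\hat\chi|<1$ away from $0$, and $\hat\chi$ decays rapidly. After a dilation we therefore have $|\hat\chi(\xi)|\le(1+5|\xi|^2)^{-2}$ on $\mathbb R^2$. Let $\operatorname{supp}\chi\subseteq D_M$.

For $|\gamma|\ge2$, put
$$m_\gamma(\xi)=\frac{(\xi\cdot\xi+|\gamma|^2-1)^2-4(\xi\cdot\gamma)^2}{(|\gamma|^2-1)^2}\;\hat\chi\Big(\frac\xi{|\gamma|}\Big).$$
The fraction vanishes on $C_\gamma$. Since $|\gamma|^2-1\ge\frac34|\gamma|^2$, it differs from $1$ by at most $(1+5|\xi|^2/|\gamma|^2)^2-1$. Thus $|m_\gamma|\le1$ on $\mathbb R^2$, and $m_\gamma=1+O(|\gamma|^{-2})$ locally uniformly on $\mathbb C^2$. Also, $m_\gamma$ is the Fourier transform of a distribution supported in $D_{M/|\gamma|}$.

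Choose a nonzero $v_0\in C_c^\infty(B)$. Then choose a finite set $\Gamma_0\subseteq\Gamma$, containing all $\gamma\in\Gamma$ with $|\gamma|<2$, such that $\sum_{\Gamma\setminus\Gamma_0}M/|\gamma|<\operatorname{dist}(\operatorname{supp}v_0,\partial B)$. Define
$$\hat v(\xi)=\hat v_0(\xi)\prod_{\gamma\in\Gamma_0}\big((\xi-\gamma)\cdot(\xi-\gamma)-1\big)\prod_{\gamma\in\Gamma\setminus\Gamma_0}m_\gamma(\xi).$$
The product converges locally uniformly to a nonzero entire function, and in $L^2(\mathbb R^2)$ by dominated convergence. The partial products are Fourier transforms of functions supported in a fixed compact subset of $B$. Hence $v$ has the required properties. $\square$

### 5.2. Necessity

**Proof of Theorem 1.2, ii) ⇒ iii) ⇒ i).** The first implication is immediate. For the second, suppose that $\Gamma$ is not a Müntz set, and take $v$ from Lemma 5.2 with $B\subseteq K$. Integrate by parts in (1). For $\gamma\in\Gamma$ the boundary term vanishes, so $V_U(t_1v)(x,\gamma)=x_1V_Uv(x,\gamma)$. The functions $f_\pm(t)=(t_1\pm i)v(t)$ therefore satisfy
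$$V_Uf_\pm(x,\gamma)=(x_1\pm i)\,V_Uv(x,\gamma)\qquad(x\in\mathbb R^2,\ \gamma\in\Gamma).$$
Their spectrograms agree on $\mathbb R^2\times\Gamma$, but $f_+\not\sim f_-$. $\square$

### 5.3. Sufficiency

It remains to exclude every nonconstant rational factor. In general, such a factor imposes boundary conditions on the circles $C_\gamma$ whose coefficients vary with the center. We have to eliminate the center before Lemma 5.1 can be used.

**Proposition 5.3.** *Let $f,h\in L^2_c$ with $f\ne0$, and let $p/q$ be a unimodular rational function with $qh=pf$. Suppose that*
$$q(x)V_Uh(x,\gamma)=p(x)V_Uf(x,\gamma)\qquad(x\in\mathbb R^2) \tag{3}$$
*for all $\gamma$ in a Müntz set $\Gamma$. Then $p/q$ is constant.*

**Proof.** Take $p$ and $q$ coprime. They have the same degree $n$, and we suppose that $n\ge1$. Then $f$ and $h$ are linearly independent, since a nonconstant rational function is not constant on a set of positive measure. Let $p_n,q_n$ be the homogeneous parts of degree $n$.

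**Step 1: Boundary conditions.** For $\gamma\in\mathbb R^2$, equation (3) is equivalent to the vanishing of the distribution
$$\Delta_\gamma=q(\mathcal D)\big(1_D\hat h(\gamma+\cdot)\big)-p(\mathcal D)\big(1_D\hat f(\gamma+\cdot)\big).$$
Since $qh=pf$, this distribution is supported on the unit circle. Use polar coordinates $r\vartheta$ with $\vartheta=(\cos\varphi,\sin\varphi)$, so that $\nabla=\vartheta\,\partial_r+r^{-1}\vartheta^\perp\partial_\varphi$. The Leibniz rule gives
$$\Delta_\gamma=\sum_{k=0}^{n-1}G_k(\gamma+\vartheta,\vartheta)\,\delta^{(k)}(r-1).$$
Here each $G_k(\xi,\vartheta)$ is a polynomial in $\vartheta$ whose coefficients are linear combinations of derivatives of $\hat f$ and $\hat h$ at $\xi$. These coefficients lie in $\mathcal B$ and do not depend on $\gamma$. Thus (3) holds if and only if
$$G_k(\gamma+\vartheta,\vartheta)=0\qquad(|\vartheta|=1,\ 0\le k<n). \tag{4}$$

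The term with $k=n-1$ arises only when $n$ radial derivatives fall on $1_D$. So $G_{n-1}$ is a nonzero constant times $q_n(\vartheta)\hat h(\xi)-p_n(\vartheta)\hat f(\xi)$. If $p_n=cq_n$, then $\hat h-c\hat f$ vanishes on $C_\gamma$ for all $\gamma\in\Gamma$. Lemma 5.1 would give $h=cf$, which is impossible. Hence
$$p_n/q_n\ \text{ is not constant.} \tag{5}$$

Write $\rho(\zeta)=(p_n/q_n)(\theta(\zeta))=\alpha(\zeta)/\beta(\zeta)$ with coprime polynomials $\alpha,\beta$. By (5) and homogeneity, $m=\max(\deg\alpha,\deg\beta)\ge1$. Put
$$P(\xi,\zeta)=\beta(\zeta)\hat h(\xi)-\alpha(\zeta)\hat f(\xi).$$
Call $c\in\mathbb C^2$ *admissible* if $P(c+\theta(\zeta),\zeta)=0$ for all $\zeta\ne0$. By (4), every $\gamma\in\Gamma$ is admissible.

**Step 2: There is a curve of admissible centers.** The function
$$P_1(\xi,\zeta)=\zeta^2\big(\partial_\zeta P+\theta'(\zeta)\cdot\nabla_\xi P\big)$$
is a polynomial in $\zeta$ of degree at most $m+2$ with coefficients in $\mathcal B$. Differentiating the admissibility condition shows that $P(\xi,\cdot)$ and $P_1(\xi,\cdot)$ have a common root whenever $\xi\in C_\gamma$ and $\gamma\in\Gamma$. Their resultant, formed with degrees $m$ and $m+2$, is therefore an element of $\mathcal B$ vanishing on all these circles. By Lemma 5.1, it vanishes identically.

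The function $\hat h/\hat f$ is not constant. So there is a ball $\Omega\subseteq\mathbb C^2$ on which $\hat f\ne0$ and $\hat h/\hat f$ avoids $\rho(0)$, $\rho(\infty)$ and the critical values of $\rho$. On $\Omega$, the polynomial $P(\xi,\cdot)$ has $m$ simple nonzero roots, which depend holomorphically on $\xi$. As the resultant vanishes, one of these roots, say $\ell(\xi)$, satisfies $P_1(\xi,\ell(\xi))=0$ throughout $\Omega$.

Differentiate $P(\xi,\ell(\xi))=0$ along the holomorphic vector field $X(\xi)=\theta'(\ell(\xi))$. Comparing with $P_1(\xi,\ell(\xi))=0$ gives
$$\partial_\zeta P(\xi,\ell(\xi))\,\big(X\cdot\nabla\ell-1\big)=0 .$$
The root is simple, so $X\cdot\nabla\ell=1$. Along the complex flow line $\xi(t)$ of $X$ starting at $\xi_0\in\Omega$, we thus have
$$\ell(\xi(t))=\ell(\xi_0)+t,\qquad \xi(t)=\xi_0-\theta(\ell(\xi_0))+\theta(\ell(\xi_0)+t).$$
By the identity theorem, $\xi_0-\theta(\ell(\xi_0))$ is admissible. This point is not a constant function of $\xi_0$, since a ball is not contained in a circle. Restricting to a suitable complex line, we obtain a nonconstant holomorphic map $s\mapsto c(s)$, defined on a disk, all of whose values are admissible.

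**Step 3: A Müntz subset of $\Gamma$ lies on a line.** By Lemma 5.1, the set $\Gamma_1$ of those $\gamma\in\Gamma$ for which $\hat f$ does not vanish identically on $C_\gamma$ is still a Müntz set. The set
$$\{\theta(\zeta)-\theta(\zeta'):\ \zeta\zeta'\neq0,\ \ \alpha(\zeta)\beta(\zeta')=\alpha(\zeta')\beta(\zeta)\}$$
is the image of an algebraic curve under a rational map. Choose a nonzero polynomial $Y$ on $\mathbb C^2$ that vanishes on this set and on $\{v:v\cdot v=0\}$. We claim that
$$Y(c(s)-\gamma)=0\quad\text{for all }s\text{ and all }\gamma\in\Gamma_1. \tag{6}$$

Fix $\gamma\in\Gamma_1$ and put $v(s)=c(s)-\gamma$. We may assume that $v\cdot v\not\equiv0$. On a smaller disk, define the holomorphic functions
$$\vartheta_\pm=\frac v2\pm\sqrt{\frac1{v\cdot v}-\frac14}\;v^\perp .$$
They satisfy $\vartheta_\pm\cdot\vartheta_\pm=1$ and $\vartheta_++\vartheta_-=v$. At least one of them, say $\vartheta_+$, is nonconstant.

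Write $\vartheta_+=\theta(\zeta)$ and $-\vartheta_-=\theta(\zeta')$, so that
$$\xi:=\gamma+\theta(\zeta)=c(s)+\theta(\zeta').$$
Both centers are admissible, hence $P(\xi,\zeta)=P(\xi,\zeta')=0$. Eliminating $\hat h(\xi)$ gives
$$\hat f(\xi)\big(\alpha(\zeta)\beta(\zeta')-\alpha(\zeta')\beta(\zeta)\big)=0 .$$
As $s$ varies, $\xi$ covers an open part of $C_\gamma$, so the first factor is not identically zero. The second factor therefore vanishes identically, and (6) follows by analytic continuation.

By (6), for each $\gamma\in\Gamma_1$ some irreducible factor of $Y$ vanishes on the whole curve $c(s)-\gamma$. One factor $Y_0$ does so for all $\gamma$ in a Müntz set $\Gamma_2\subseteq\Gamma_1$. The irreducible polynomials $Y_0(\cdot-\gamma)$, $\gamma\in\Gamma_2$, have infinitely many common zeros and the same leading homogeneous part. Hence they are equal, and every element of $\Gamma_2-\Gamma_2$ is a period of $Y_0$. A nonconstant polynomial on $\mathbb C^2$ cannot have two linearly independent real periods. So $\Gamma_2$ lies on a line.

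**Step 4: Equation (3) holds for every frequency on this line.** Rotate the coordinates and modulate $f$ and $h$ by the same exponential, so that $\Gamma_2\subseteq\mathbb R\times\{0\}$. We use Step 1 for the transformed data.

If $\gamma\in\mathbb R\times\{0\}$ and $\xi=\gamma+\vartheta$ with $|\vartheta|=1$, then $\vartheta_2=\xi_2$ and $\vartheta_1^2=1-\xi_2^2$. Consequently,
$$G_k(\xi,\vartheta)=S_k(\xi)+\vartheta_1T_k(\xi)$$
with $S_k,T_k\in\mathcal B$ independent of $\gamma$. By (4), the function $S_k^2-(1-\xi_2^2)T_k^2$ vanishes on $C_\gamma$ for every $\gamma\in\Gamma_2$. Lemma 5.1 gives
$$S_k^2=(1-\xi_2^2)T_k^2 .$$
If the two sides were nonzero, their orders of vanishing along $\xi_2=1$ would have different parity. Thus $S_k=T_k=0$. So (4), and with it (3), holds for all $\gamma\in\mathbb R\times\{0\}$.

**Step 5: Reflection symmetry.** For almost every $s\in\mathbb R$, put
$$F_s(x)=\int_{\mathbb R}f(s,t)\,U(x_1-s,x_2-t)\,dt,$$
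and define $H_s$ from $h$ in the same way. Then $V_Uf(x,(\omega,0))=\int F_s(x)e^{-2\pi i\omega s}ds$. By Step 4, for each $x$ we have $q(x)H_s(x)=p(x)F_s(x)$ for almost every $s$. Using a countable dense set of points $x$ and continuity, we get $qH_s=pF_s$ on $\mathbb R^2$ for almost every $s$.

For a set of $s$ of positive measure, $f(s,\cdot)\ne0$. Then $F_s$ is a nonzero real-analytic function, because its Fourier transform is $1_D(\xi)e^{-2\pi is\xi_1}\widehat{f(s,\cdot)}(\xi_2)$. Both $F_s$ and $H_s$ are invariant under $x_1\mapsto2s-x_1$, and hence so is $p/q$.

Two different values of $s$ show that $p/q$ is periodic in $x_1$. Being rational, it is independent of $x_1$. The coprime polynomials $p,q$ then depend on $x_2$ alone, so $p_n$ and $q_n$ are both multiples of $x_2^n$. This contradicts (5). $\square$

**Proof of Theorem 1.2, i) ⇒ ii).** Let $f,h\in L^2_c$ have equal spectrograms on $\Lambda\times\Gamma$. By Corollary 3.3, the spectrograms agree on $\mathbb R^2\times\Gamma$, and we may assume that $f\ne0$. For each $\gamma\in\Gamma$, Proposition 4.3 gives a unimodular rational function $R_\gamma$ for which one of the following holds:

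(a) $h=R_\gamma f$ and $V_Uh(\cdot,\gamma)=R_\gamma V_Uf(\cdot,\gamma)$;

(b) $h=R_\gamma e^{4\pi i\gamma\cdot t}\bar f$.

If (b) held for two frequencies $\gamma\ne\gamma'$, then $e^{4\pi i(\gamma-\gamma')\cdot t}$ would agree with a rational function on a set of positive measure. This is impossible, so (a) holds with at most one exception.

The functions $R_\gamma$ in (a) agree almost everywhere on $\{f\ne0\}$, so they are all equal. By Proposition 5.3, this common function is constant. Hence $f\sim h$. $\square$

## 6. ARBITRARY LATTICES IN THE TIME-FREQUENCY DOMAIN

Let $g=U$ or $g=A$. We have $\hat A(\xi)=\int_{|\xi|}^2\sqrt{4-s^2}\,ds$ for $|\xi|\le2$. So in both cases
$$\hat g(\xi)=(b^2-|\xi|^2)_+^\nu\,\kappa(|\xi|),$$
where $\kappa$ is continuous and positive on $[0,b]$, and $(b,\nu)$ is $(1,0)$ or $(2,\frac32)$. Here $x_+^0$ is the indicator function of $x>0$. Put $W_y(t)=g(t+y/2)g(t-y/2)$, and note that $\widehat W_y\in\mathcal R$.

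### 6.1. Independence of the products of translates

The function $\widehat W_y$ is an integral over a lens, and the corners of this lens determine its growth in complex directions. The nonvanishing of a Laplace transform over a corner plays a similar role in [3].

**Lemma 6.1.** *Let $|y_1|>|y_2|>\dots>|y_N|>0$, and let $E_1,\dots,E_N\in\mathcal B$. If $\sum_jE_j\widehat W_{y_j}=0$ on $\mathbb R^2$, then every $E_j$ is zero.*

**Proof.** By induction it suffices to show that $E_1=0$. This is clear for $N=1$, so let $N\ge2$. Fix $0<r<b$, and put
$$\tau=\sqrt{b^2-r^2/4},\qquad m(\xi)=\hat g\big(\xi+(\tfrac r2,0)\big)\,\hat g\big(\xi-(\tfrac r2,0)\big).$$
The function $m$ is supported in the lens $|\xi|^2+r|\xi_1|\le\tau^2$.

Identify the real vectors $\xi$ and $y$ with complex numbers. The convolution theorem and a rotation give, for $|\zeta|=1$,
$$\widehat W_y(r\theta(\zeta))=I_y(\zeta):=\int_{\mathbb R^2} m(\xi)\exp\big(\pi i(\bar y\xi\zeta+y\bar\xi\zeta^{-1})\big)\,d\xi .$$
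The function $I_y$ is holomorphic for $\zeta\ne0$, and $I_y(\zeta)=O(e^{\pi\tau|y||\zeta|})$ as $\zeta\to\infty$.

We show that this exponential rate is attained on the ray $\zeta=-L/(\pi\bar y)$, $L>0$. There the exponent equals $L\xi_2-iL\xi_1+O(1/L)$, uniformly on the lens. Substitute $\xi=(s_1/L,\ \tau-s_2/L)$, so that
$$b^2-\big|\xi\mp(\tfrac r2,0)\big|^2=\frac{\sigma_\pm}L-\frac{|s|^2}{L^2},\qquad\sigma_\pm=2\tau s_2\pm rs_1 .$$
By dominated convergence, as $L\to\infty$,
$$L^{2\nu+2}e^{-\tau L}I_y(\zeta)\longrightarrow\kappa(b)^2\int_{\sigma_+,\sigma_->0}\sigma_+^\nu\sigma_-^\nu\,e^{-s_2-is_1}\,ds .$$
In the coordinates $\sigma_\pm$, the limit is a positive multiple of
$$\Big|\int_0^\infty\sigma^\nu e^{-(\frac1{4\tau}+\frac i{2r})\sigma}d\sigma\Big|^2\ne0 .$$
Thus $\log|I_y(\zeta)|/|\zeta|\to\pi\tau|y|$ along the ray.

Put $e_j(\zeta)=E_j(r\theta(\zeta))$. Then $|e_j(\zeta)|\le Ce^{Cr|\zeta|}$ for $|\zeta|\ge1$, with $C$ independent of $r$. The identity $\sum_je_jI_{y_j}=0$ extends to all $\zeta\ne0$. On the ray belonging to $y_1$, it yields
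$$|e_1(\zeta)e_1(-\zeta)|\le\exp\Big(\big(2Cr-\pi\tau(|y_1|-|y_2|)+o(1)\big)|\zeta|\Big).$$
For small $r$, the even function $e_1(\zeta)e_1(-\zeta)$ therefore decays exponentially at both ends of a line through $0$.

Rotate this line onto $\mathbb R$. The map $\zeta\mapsto\zeta+\zeta^{-1}$ sends $\{|\zeta|>1,\ \operatorname{Im}\zeta>0\}$ conformally onto the upper half-plane, so (F1) gives $e_1=0$. As this holds for all small $r$, we conclude that $E_1=0$. $\square$

### 6.2. Implications for sampled STFT phase retrieval

**Proof of Theorem 1.4 ii).** Let $f,h\in L^2_c$ have equal spectrograms on $\mathcal L$. Put
$$k_y(t)=f(t-\tfrac y2)\overline{f(t+\tfrac y2)}-h(t-\tfrac y2)\overline{h(t+\tfrac y2)},\qquad\Theta(\eta,y)=\hat k_y(\eta)\widehat W_y(\eta).$$
The function $\Theta$ is continuous and compactly supported in $\mathbb R^4$, and $\Theta(\cdot,y)\in\mathcal R$ for every $y$. Expanding the squares gives
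$$|V_gf(x,\omega)|^2-|V_gh(x,\omega)|^2=\iint\Theta(\eta,y)e^{2\pi i(x\cdot\eta+\omega\cdot y)}\,d\eta\,dy .$$
The left side vanishes on $\mathcal L$, so
$$\sum_{(\eta',y')\in\mathcal L^*}\Theta(\eta+\eta',y+y')=0\qquad\text{for all }\eta,y .$$

Fix $y$. Only a bounded set of $y'$ contributes. Hence each bounded set of $\eta'$ accounts for only finitely many nonzero terms. Group the terms according to $\eta'$ and apply Lemma 3.2. The group with $\eta'=0$ gives the finite relation
$$\sum_{y':\,(0,y')\in\mathcal L^*}\hat k_{y+y'}\,\widehat W_{y+y'}=0 .$$

For almost every $y$, the numbers $|y+y'|$ in this sum are distinct and positive. Lemma 6.1 then gives $k_y=0$. Therefore $f(t)\overline{f(s)}=h(t)\overline{h(s)}$ for almost all $(t,s)$, which means that $f\sim h$. $\square$

**Remark 6.2** (Other windows). Theorem 1.4 ii) does not extend to all band-limited windows. Let $g=\mathcal F(1_{[-1/2,1/2]^2})$ and $\hat v(\xi)=\cos(\pi\xi_1)\hat v_0(\xi)$ with $0\ne v_0\in L^2_c$. The integration by parts of Section 5.2 shows that the functions $(t_1\pm i)v$ have equal spectrograms on $\mathbb R^2\times\mathbb Z^2$.

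It also fails for the Gaussian $g(t)=e^{-\pi|t|^2}$, by a variant of the constructions in [1, 6]. Here $V_gf(x,\omega)=e^{-\pi|x|^2}\widehat{fg}(\omega+ix)$. Given a lattice $\Gamma\subseteq\mathbb R^2$, choose $0\ne y\in\Gamma^*$ and put $f_\pm=(v_0\pm iv_0(\cdot-y))/g$. For $\omega\in\Gamma$,
$$V_gf_\pm(x,\omega)=e^{-\pi|x|^2}\,\hat v_0(\omega+ix)\,\big(1\pm ie^{2\pi x\cdot y}\big).$$
The moduli agree, although $f_+\not\sim f_-$. Thus no separable lattice does phase retrieval on $L^2_c$ with this Gaussian, whereas every lattice does so with either Airy window.
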